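# Nonzero Fixed Points of Sup-Monotone Cone Mappings via One Application of Brouwer's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabor and Rykaczewski showed that a continuous, positive, sup-monotone mapping has a nonzero fixed point if its feasible set is bounded and meets the interior of the cone. No scalability is required. Their proof extends the mapping by reflections and compares two topological degrees. We prove the theorem by applying Brouwer's theorem once, to a mapping given by one formula, and then checking two scalar cases. No degree, homotopy, extension or approximation is used. The argument works for every solid cone, whether or not it contains the orthant, and it also locates the fixed point.

**Index Terms.** Cone mappings, sup-monotonicity, nonzero fixed points, Brouwer's theorem.

## I. Introduction

This section fixes the notation and collects the facts about cones that the proof needs.

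A *cone* is a closed convex set $K\subset\mathbb R^N$ that contains a nonzero vector and satisfies $\mathbb R_+K\subset K$ and $K\cap(-K)=\{0\}$. It is *solid* if $\operatorname{int}K\ne\emptyset$. We write $x\leqslant_K y$, $x<_K y$ or $x\ll_K y$ when $y-x$ lies in $K$, $K\setminus\{0\}$ or $\operatorname{int}K$, respectively.

**Remark 1.** Two elements of a cone $P$ sum to zero only if both are zero. In particular, $P\setminus\{0\}$ is convex.

**Remark 2.** For $u\gg_K0$, the set $(u-K)\cap(-u+K)$ is a closed, convex, symmetric neighbourhood of $0$. It is therefore the closed unit ball of the seminorm
$$|x|_u:=\inf\{t>0\mid -tu\leqslant_K x\leqslant_K tu\}.$$
If $|x|_u=0$, then $\pm x\in K$, so $x=0$. Thus $|\cdot|_u$ is a norm, the usual *order-unit norm*. For $x\in K$ the inequality $-u\ll_K x$ is automatic, so
$$|x|_u\le1\iff x\leqslant_K u,\qquad |x|_u<1\iff x\ll_K u. \tag{1}$$

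**Definition 1** ([1]). Let $U\subset\mathbb R^N$ and $f\colon U\to\mathbb R^N$.

- The mapping $f$ is *$K$-sup-monotone* if $f(x)\leqslant_K\sup\{x',f(x')\}$ whenever $x,x'\in U$ and $x<_K x'$.
- Its *feasible set* is $\mathcal S_f:=\{x\in U\cap K\mid f(x)\leqslant_K x\}$.
- A point $u\in\mathcal S_f$ is *strongly feasible* if $u\gg_K0$.

**Remark 3.** If $u\in\mathcal S_f$, then $\sup\{u,f(u)\}=u$. Hence a $K$-sup-monotone mapping satisfies
$$x\in U,\ x\leqslant_K u\ \Longrightarrow\ f(x)\leqslant_K u, \tag{2}$$
the case $x=u$ being feasibility itself. We use sup-monotonicity only through (2), so no other supremum needs to exist. Every $K$-monotone (order-preserving) mapping also satisfies (2).

Our only topological tool is the following.

**Theorem 1** (Brouwer [2]). *A continuous mapping of a nonempty compact convex subset of $\mathbb R^N$ into itself has a fixed point.*

## II. Motivation

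The fixed point theory of interference mappings, initiated by Yates [3] and applied to nonnegative neural networks in [4], rests on monotonicity and scalability. Persson [5] did without scalability. He proved that a continuous monotone self-mapping of $\mathbb R^N_+$ with a bounded feasible set and a strongly feasible point has a nonzero fixed point. He also showed that this statement is equivalent to Brouwer's theorem, so some tool of that strength is unavoidable.

Gabor and Rykaczewski [1, Theorem 5] extended the result to sup-monotone mappings and to cones $K\supset\mathbb R^N_+$. This is their central existence theorem and the subject of the present paper. They extend $f$ symmetrically from the orthant, obtain degree $0$ on a large ball by one homotopy, obtain degree $1$ on a symmetrized order interval by another, and conclude by additivity.

The theorem can also be deduced from order versions of Krasnosel'skii's cone expansion theorem [6], but this moves the work into that theorem. The closest earlier argument without degree that we know is Kwong's [7]; see also Feltrin [8, Section 4]. It treats the norm version of Krasnosel'skii's theorem. One proves a fixed point theorem on a cylinder, turns expansion into compression by the reflection $T_1(t,x)\mapsto 2t-T_1(t,x)$ of the height, and transfers the result to a conical shell by a homeomorphism and a retraction.

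We borrow this reflection, together with the customary truncation to an interval. We combine them with the normalization of $x+f(x)$, a classical device from fixed point proofs of the Perron–Frobenius theorem. The combination acts directly on the punctured cone, which is already convex. The cylinder theorem and the transfer then become unnecessary, and zeros of $f$ need no separate treatment. Nor do we need $f$ to expand the norm on a large sphere, a condition that can fail here (Example 3).

## III. Assumptions on the Mapping

Let $K$ be a solid cone, let $P\subset K$ be a cone, and let $f\colon U\to\mathbb R^N$ with $P\subset U\subset\mathbb R^N$. We assume:

- **(f.1)** $f$ is continuous;
- **(f.2)** $f(P)\subset P$;
- **(S.1)** $\mathcal S_f$ is bounded.

**Remark 4.** These are the assumptions under which [1, Theorem 5] is proved, although its statement does not repeat them. Continuity is a standing assumption there. Condition (S.1) is invoked in Step 2 of that proof and in [1, Remark 22]. Positivity is used in Steps 2 and 3. Examples 1 and 2 show that neither (S.1) nor (f.2) can be omitted.

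Positivity occurs in [1] in two forms, $f(\mathbb R^N_+)\subset\mathbb R^N_+$ and $f(K)\subset K$. The choices $P=\mathbb R^N_+$ and $P=K$ cover both. We need neither the inclusion $\mathbb R^N_+\subset K$ nor the condition (A.1) of [1] on the opening angle of $K$.

## IV. Existence of Fixed Points via Brouwer's Theorem

**Theorem 2.** *Assume (f.1), (f.2) and (S.1). Let $f$ be $K$-sup-monotone with a strongly feasible point $u$. Then $f$ has a fixed point $x^*\in P$ with $x^*\not\ll_K u$. In particular, $0<_K x^*$.*

*Proof.* Write $|\cdot|:=|\cdot|_u$. By (S.1), choose $R>1$ with $|x|<R$ for all $x\in\mathcal S_f$. Put $\tau(t):=\min\{R,\max\{1,t\}\}$ and
$$g(x):=\tau\big(2|x|-|f(x)|\big)\,\frac{x+f(x)}{|x+f(x)|},\qquad x\in P\setminus\{0\}. \tag{3}$$

*Step 1: $g$ has a fixed point.* By Remark 1 the denominator does not vanish. So $g$ is continuous, with values in the nonempty compact set $A:=\{x\in P\mid 1\le|x|\le R\}$. The convex hull of $A$ is compact and lies in the convex set $P\setminus\{0\}$, and $g$ maps this hull into itself. Theorem 1 gives a point $x=g(x)\in A$.

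*Step 2: this point is fixed by $f$.* By (3), $x+f(x)$ is a multiple of $x$. Hence $f(x)=\lambda x$, where $\lambda\ge0$ because $f(x)\in P$. Taking norms in (3) gives
$$|x|=\tau\big((2-\lambda)|x|\big).$$

- If $\lambda>1$, then $\tau$ has increased its argument, so $|x|=1$. By (1) and (2), $f(x)\leqslant_K u$. Thus $\lambda=|f(x)|\le1$, a contradiction.
- If $\lambda<1$, then $\tau$ has decreased its argument, so $|x|=R$. But $x-f(x)=(1-\lambda)x\in K$, so $x\in\mathcal S_f$, contrary to the choice of $R$.

Therefore $f(x)=x$. Since $|x|\ge1$, we have $x\ne0$ and, by (1), $x\not\ll_K u$. ∎

**Remark 5.** The two factors in (3) have separate roles. The second forces $f(x)$ onto the ray through $x$. The first moves $x$ outwards if $f$ shortens it and inwards if $f$ lengthens it. Sup-monotonicity prevents a spurious fixed point on the inner sphere, and (S.1) prevents one on the outer sphere.

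**Remark 6.** Taking $P=K=\mathbb R^N_+$ and $f$ monotone gives Persson's theorem. Moreover, the proof uses (2) only at a point where $f(x)-x\in P\setminus\{0\}$. It is therefore enough to assume sup-monotonicity at such points $x$, as in [1, Corollary 3].

The same formula yields the localized result [1, Theorem 8], with monotonicity weakened to sup-monotonicity.

**Corollary 1.** *In Theorem 2, replace (S.1) by the following condition: there is $v\gg_K u$ such that $f(x)\not\leqslant_K v$ whenever $x\in P$ and $v-x\in\partial K$. Then $f$ has a fixed point $x^*\in P$ with $x^*\leqslant_K v$ and $x^*\not\ll_K u$.*

*Proof.* On $P\setminus\{0\}$, the function $R(x):=|x|_u/|x|_v$ is continuous, bounded by equivalence of norms, and at least $1$ because $u\leqslant_K v$. Use $R(x)$ as the upper truncation level in (3), and its supremum as the outer radius of $A$.

Step 1 gives $x=g(x)$ with $1\le|x|_u\le R(x)$. By (1), this means $x\not\ll_K u$ and $x\leqslant_K v$. In Step 2 the case $\lambda>1$ is unchanged. If $\lambda<1$, then $|x|_u=R(x)$, so $|x|_v=1$ and $v-x\in\partial K$. This is impossible, since $f(x)\leqslant_K x\leqslant_K v$. ∎

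## V. Existence of Several Fixed Points

A second feasible point gives a second fixed point, which recovers [1, Theorem 10].

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that some $u'\in\mathcal S_f$ satisfies $u'\ll_K u$. Then $f$ has at least two fixed points in $P$.*

*Proof.* The set $P\cap(u'-K)$ contains $0$, is closed and convex, and is bounded by (1). By (f.2) and (2) applied to $u'$, it is invariant under $f$. Theorem 1 gives a fixed point $\bar x\leqslant_K u'\ll_K u$, which differs from the point $x^*$ of Theorem 2. ∎

## VI. Convergence to a Fixed Point

The norm of Remark 2 also shortens the separate convergence result [1, Theorem 4]. The argument is that of Feyzmahdavian, Johansson and Charalambous [9] for the orthant, carried out in this norm.

**Theorem 4.** *Let $f\colon K\to K$ be $K$-monotone. Suppose that $w\gg_K0$ and $c\in[0,1)$ satisfy $f(x+tw)\leqslant_K f(x)+ctw$ for all $x\in K$ and $t>0$. Then $f$ has a unique fixed point $x^*\in K$, and for every $x^0\in K$ the iterates $x^{k+1}:=f(x^k)$ satisfy $|x^k-x^*|_w\le c^k|x^0-x^*|_w$.*

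*Proof.* For distinct $x,y\in K$ put $t:=|x-y|_w$. Then $x\leqslant_K y+tw$, so $f(x)\leqslant_K f(y)+ctw$. Exchanging $x$ and $y$ gives $|f(x)-f(y)|_w\le ct$. Banach's contraction principle on the closed set $K$ completes the proof. ∎

**Remark 7.** In [1] the rate is stated for $K\supset\mathbb R^N_+$ in the norm $\|z\|_w:=\max_i|z_i|/w_i$, where all $w_i>0$. It involves a constant $\delta\ge1$ that bounds $\|z\|_w$ when $\pm z\leqslant_K w$. Since $|z|_w\le\|z\|_w\le\delta|z|_w$, Theorem 4 gives $\|x^k-x^*\|_w\le\delta c^k\|x^0-x^*\|_w$. For $k\ge1$ this implies the rate $(c\delta)^k$ of [1], and the assumption $c\delta<1$ is not needed.

## VII. Examples

In all three examples $P=K=\mathbb R^2_+$, and $f$ is continuous and monotone.

**Example 1** (Boundedness cannot be omitted). The mapping $f(x)=x/2$ preserves $K$, and every interior point of $K$ is strongly feasible. Its only fixed point is $0$.

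**Example 2** (Positivity cannot be omitted). On $\mathbb R^2$ let
$$f(x_1,x_2):=\big(\max\{x_1+x_2,0\}^2,\,-1\big).$$
Feasible points satisfy $(x_1+x_2)^2\le x_1\le x_1+x_2$, so $\mathcal S_f$ is bounded. The point $(\frac14,\frac14)$ is strongly feasible, but $f$ has no fixed point in $K$.

**Example 3** (The assumptions do not force expansion in norm). On $K$ let
$$f(x_1,x_2):=\big(x_1x_2+\tfrac3{16}\big)(1,1).$$
A feasible point has positive coordinates with $x_1x_2\le\min\{x_1,x_2\}$, so $\mathcal S_f\subset[0,1]^2$. The point $u=(\frac12,\frac12)$ is strongly feasible. Since $f(t,0)$ does not depend on $t$, every large sphere of any norm contains a point of $K$ with $\|f(x)\|<\|x\|$. Theorem 2 nevertheless applies. The fixed points of $f$ are $(\frac14,\frac14)$ and $(\frac34,\frac34)$, and the mapping (3) selects the second.
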